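# How Many Classes Break Log-linear Guardedness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear concept erasure defeats log-linear probes, yet the label predicted by a multiclass log-linear classifier can still reveal the erased concept. Ravfogel et al. (2023) proved this for concepts that are constant on the regions of a hyperplane arrangement. We remove that assumption and study how leakage depends on the number of classes $K$. For every distribution, leakage converges to all the information that the representation holds. On $N$ points in general position in $\mathbb R^D$, order $N/D$ classes suffice for full recovery and can be necessary. Our main theorem determines the leakage, up to universal constants, for every pair of Gaussian groups, every dimension and every $K$. After erasure, a $K$-class classifier leaks as much as an unrestricted adversary who reads the $(\log_2K)^2$ most informative eigendirections. In particular, it leaks at most $O(\log^2K)$ times as much as a binary classifier, and this factor is optimal. We also determine the rate at which recovery becomes complete.

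## 1 Introduction

Concept erasure edits a neural representation so that a protected attribute can no longer be predicted from it. A linear eraser aims for **log-linear guardedness**, under which no log-linear probe has a much lower loss than a constant predictor. The edited representation is then usually passed to a softmax layer, whose predictions are what a user sees.

Ravfogel et al. (2023) asked what these predictions reveal. They proved that guardedness against discretized log-linear models survives a binary downstream classifier (their Theorem 3.2). They also proved that guardedness can fail under a multiclass one (their Theorem 3.4). Specifically, if the attribute is constant on each region of a hyperplane arrangement, a classifier with one class per region recovers it. This *Voronoi assumption* excludes overlapping groups. Their theorem also does not say how many classes are needed, or how much a smaller classifier can leak.

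We address these questions in two steps. In §3.1 we prove recovery without the Voronoi assumption, with an order-optimal number of classes on datasets in general position. In §3.2–3.5 we give matching upper and lower bounds for every pair of Gaussian groups. Let $\lambda_1,\lambda_2,\dots$ be the logarithms of their generalized covariance eigenvalues, in decreasing order of magnitude. After exact erasure, the largest leakage through $K$ classes is, up to universal constants,

$$\min\Big\{1,\ \sum_{i\le\lfloor\log_2K\rfloor^2}\lambda_i^2\Big\}.$$

A $K$-class classifier can use $K-1$ linear features, but only about $\log^2K$ eigendirections count. The main new ingredient is a dimension-free bound on the Fisher information that a predicted label carries about scale (Lemma 3.4). In §4 we deduce the optimal multiclass version of the binary guarantee for Gaussian groups.

## 2 Information-Theoretic Guardedness

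### 2.1 Preliminaries

Let $Z\in\{0,1\}$ be the protected attribute. It is uniformly distributed, except in Theorem 3.1. We write $X\in\mathbb R^D$ for the representation *after* the guarding function has been applied, and $P_z$ for its law given $Z=z$. If the eraser maps into an affine subspace, we use coordinates on that subspace.

A **$K$-class classifier**, for $K\ge2$, has affine scores $\ell_1,\dots,\ell_K$ and predicts $\widehat Y=\arg\max_y\ell_y(X)$. Ties go to the least index. The **cell** of $y$ is the convex set on which $y$ is predicted.

We write $\gamma$ for the standard Gaussian measure, $\varphi$ for its density, and $\Phi$ for the univariate distribution function. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive universal constants unless a subscript indicates a dependence. Throughout, $k=\lfloor\log_2K\rfloor$, so $\ln K\le2k$.

### 2.2 $\mathcal V$-Information and Guardedness

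Let $\mathcal V$ be the family of log-linear models. The $\mathcal V$-information $I_{\mathcal V}(X\to Z)$ is the reduction in the best achievable cross-entropy, in bits, that comes from observing $X$ (Xu et al., 2020). The representation is **$\varepsilon$-guarded** if this quantity is below $\varepsilon$, and **exactly guarded** if it is zero. An integrable representation is exactly guarded if and only if $P_0$ and $P_1$ have the same mean (Belrose et al., 2023).

A log-linear model on a one-hot label can approximate any conditional law of $Z$. Hence $I_{\mathcal V}(\widehat Y\to Z)$ equals the mutual information $I(\widehat Y;Z)$.

### 2.3 Leakage

**Definition 2.1 ($K$-class leakage).** Let $p$ and $q$ be the laws of $\widehat Y$ given $Z=0$ and $Z=1$. Define

$$L_K=\sup I_{\mathcal V}(\widehat Y\to Z),\qquad T_K=\sup\mathrm{TV}(p,q),$$

where the suprema run over $K$-class classifiers and TV is total variation distance.

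Both quantities are nondecreasing in $K$. They are unchanged by invertible affine maps and by exchanging the groups.

Let $b=\sum_y\sqrt{p_yq_y}$ be the Bhattacharyya coefficient, and let $d_H=\|\sqrt p-\sqrt q\|_2=\sqrt{2(1-b)}$ be the Hellinger distance. Writing $I=I(\widehat Y;Z)$, we have the standard inequalities

$$b^2\le1-I\le b\le\sqrt{1-\mathrm{TV}^2},\qquad \tfrac12\mathrm{TV}^2\le I\le\min\{\mathrm{TV},d_H^2\}.\tag{1}$$

They follow from Cauchy–Schwarz and the fact that the binary entropy $h_2(u)$ lies between $4u(1-u)\ge2\min\{u,1-u\}$ and $2\sqrt{u(1-u)}$.

## 3 Theoretical Analysis

### 3.1 Arbitrary Representations

We first dispense with the Voronoi assumption. A *linear decision tree* is a binary tree whose internal nodes test whether an affine function is positive. Points are in *general position* if any $D+1$ or fewer of them are affinely independent.

**Theorem 3.1.**

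(a) *For every joint law of $(X,Z)$ and every linear decision tree with $K$ leaves, $L_K\ge I(\mathrm{leaf}(X);Z)$. Consequently $L_K\to I(X;Z)$ as $K\to\infty$.*

(b) *For the empirical distribution of any $N$ labeled points in general position, $K=2\lceil N/(D+1)\rceil$ classes give $L_K=H(Z)$. Conversely, for every even $N\ge D+2$, some such dataset is balanced, is exactly guarded, and has $L_K=1$ only if $K\ge1+N/(2D+2)$.*

Part (a) contains Theorem 3.4 of Ravfogel et al. (2023). Query their hyperplanes in turn, skipping any that does not split the current region. The resulting tree has one leaf per region.

*Proof.* (a) Let node $\nu$ test $f_\nu(x)>0$. Replace each $f_\nu$ by $f_\nu-\tau$, and let $\tau\downarrow0$ through values that are not atoms of any $f_\nu(X)$. Each $x$ eventually reaches its original leaf. Mutual information is continuous on finite alphabets, so we may assume that $f_\nu(X)\ne0$ almost surely.

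Give each leaf the score $\sum_\nu\pm\alpha^{\mathrm{depth}(\nu)}f_\nu(x)$. The sum runs along the path to the leaf, and each sign is that of the branch taken. Suppose that another leaf's path leaves the path of $x$ at a node $\nu$ of depth $d$. The score of $\mathrm{leaf}(x)$ then exceeds that leaf's score by $2\alpha^d|f_\nu(x)|+O(\alpha^{d+1})$. As $\alpha\downarrow0$, the prediction therefore converges almost surely to $\mathrm{leaf}(X)$, which proves the first claim.

Finite dyadic grids on growing cubes are computed by such trees, and they generate the Borel sets. By martingale convergence, their information about $Z$ tends to $I(X;Z)$. Data processing gives $L_K\le I(X;Z)$.

(b) Sort the points along a generic direction and cut them into $\lceil N/(D+1)\rceil$ slabs of at most $D+1$ points. In each slab, affine independence provides a hyperplane separating the two labels. Now apply (a).

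For the converse, put $n=N/2$ and suppose that $(K-1)(D+1)<n$. Map each classifier to the tuple of its differences $\ell_y-\ell_{y'}$, with every nonzero difference normalized to have a unit coefficient vector. Let $\mathcal S$ be the closure of the image. Semialgebraic maps and closures do not increase dimension (Bochnak et al., 1998, §2.8). So $\mathcal S$ is compact and semialgebraic, of dimension at most $(K-1)(D+1)$.

Call $(x_1,\dots,x_n)$ *covered* if there is a member of $\mathcal S$ such that each $x_i$ is a zero of one of its nonzero components. Covered tuples form a set of dimension at most $(K-1)(D+1)+n(D-1)<nD$. Fix a tuple that is not covered.

Datasets with $n$ points of each label and equal group means form a linear space. General position is dense in this space, since any $D+1$ points can be prescribed freely and a remaining point used to equalize the means. Choose datasets in general position that converge to the one with a point of each label at every $x_i$.

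Suppose that $K$ classes recover $Z$ on all these datasets. The two points near $x_i$ receive different predictions, so some nonzero score difference vanishes on the segment between them. Passing to a convergent subsequence in $\mathcal S$ shows that $(x_1,\dots,x_n)$ is covered, a contradiction. Thus some dataset admits no exact recovery. It has finitely many labelings, so $L_K<1$. ∎

Far fewer classes suffice when the groups differ in spread, which exact guardedness permits. The next construction uses the random polytopes of Nazarov (2003).

**Proposition 3.2.** *Fix $\kappa>1$. Let $B$ be an affine map into a Euclidean space. Suppose that, outside an event of probability $\tau$, we have $|BX|^2\le1$ when $Z=0$ and $|BX|^2\ge\kappa$ when $Z=1$. Then some $K$-class classifier satisfies*

$$\Pr\big(\mathbf 1[\widehat Y\ne1]\ne Z\big)\le\tau+K^{1-\kappa+o(1)},$$

*where the $o(1)$ term depends only on $\kappa$ and $K$, and vanishes as $K\to\infty$.*

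*Proof.* For large $K$, define $t>0$ by $1-\Phi(t)=\kappa\ln K/(K-1)$. Then $t^2=(2+o(1))\ln K$. Take $\ell_1=\sqrt\kappa\,t$ and $\ell_y(x)=g_y^\top Bx$ for $y\ge2$, with independent standard Gaussian vectors $g_y$.

If $|Bx|^2\ge\kappa$, class 1 wins with probability at most $\Phi(t)^{K-1}\le K^{-\kappa}$. If $|Bx|^2\le1$, it loses with probability at most $Ke^{-\kappa t^2/2}=K^{1-\kappa+o(1)}$. Some choice of the $g_y$ does at least as well as the average. ∎

### 3.2 Gaussian Representations

We now seek matching bounds on individual distributions. Let $P_z=\mathcal N(\mu_z,\Sigma_z)$ with $\Sigma_z$ positive definite. This model is preserved by affine erasers. Its groups overlap everywhere, so the Voronoi assumption never holds.

Let $\lambda_1,\dots,\lambda_D$ be the natural logarithms of the eigenvalues of $\Sigma_0^{-1}\Sigma_1$, with $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Set $\lambda_i=0$ for $i>D$, and define

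$$S_m=\sum_{i\le m}\lambda_i^2,\qquad\Delta^2=(\mu_1-\mu_0)^\top\Sigma_1^{-1}(\mu_1-\mu_0),\qquad\kappa=e^{|\lambda_1|}.$$

Thus $\kappa$ is the largest variance ratio between the groups in any direction, and exact guardedness means $\Delta=0$.

**Theorem 3.3.** *The following hold for every $D\ge1$ and $K\ge2$.*

(a) *For all Gaussian groups,*

$$L_K\asymp T_K^2\asymp\min\{1,\ \Delta^2+S_{k^2}\}.$$

*In particular, $L_K\lesssim L_2\log^2K$.*

(b) *If $\Delta=0$ and $\kappa\le\kappa_0$, then*

$$\ln\frac1{1-L_K}\ \asymp_{\kappa_0}\ \max_{1\le m\le k^2}\min\Big\{S_m,\frac{k^2}m\Big\}.$$

(c) *If $\Delta=0$, then $L_K\le T_K\le1-K^{1-\kappa}$. The exponent is optimal: for fixed $\kappa>1$ and $\Sigma_1=\kappa\Sigma_0$,*

$$\lim_{D\to\infty}(1-L_K)=K^{1-\kappa+o(1)}\qquad(K\to\infty).$$

For example, take equal means and $\Sigma_1=e^\delta\Sigma_0$ with $0<\delta\le1$. As $D\to\infty$, the representation determines $Z$ with vanishing error. Nevertheless, $L_K\asymp\min\{1,\delta^2\log^2K\}$ in this limit. For fixed $\delta$ and $\eta\to0$, reaching $1-\eta$ bits takes $\eta^{-1/(e^\delta-1)+o(1)}$ classes. Part (c) also shows that the exponent in the distribution-free Proposition 3.2 cannot be improved.

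The upper bound in (a) extends to mixtures. Suppose that $X$ is Gaussian given $(Z,U)$, where the latent variable $U$ is independent of $Z$. Then $I(\widehat Y;Z)\le I(\widehat Y;Z\mid U)$, so the bound may be averaged over $U$.

In the proofs we choose affine coordinates in which $P_0=\mathcal N(0,\mathrm{Id})$ and $P_1=\mathcal N(\mu,e^\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_i)$.

### 3.3 An Upper Bound for Multiclass Classifiers

A standard Gaussian vector carries Fisher information $2D$ about its scale. We show that a predicted label retains only $O(\log^2K)$ of it.

**Lemma 3.4.** *Let $C_y$ range over the cells of a $K$-class classifier that have $p_y=\gamma(C_y)>0$. For $G\sim\gamma$, put*

$$s_y=\frac{d}{dt}\ln\gamma(tC_y)\Big|_{t=1}=D-\mathbb E\big[|G|^2\mid G\in C_y\big].$$

*Then $\sum_yp_ys_y^2\le(21\ln K)^2$.*

An ordinary dilation moves a typical point at speed $\sqrt D$. The proof produces the same dilated cells by moving points along much shorter vectors, which are determined by the faces of the cells.

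*Proof.* **An auxiliary model.** Put $r_0=1/(16\ln K)<0.1$. Let $C_y'$ be the closure of $C_y/(1+r_0)$, a polyhedron defined by at most $K-1$ inequalities. For a nonempty face $F$, let $a_F$ be its point nearest the origin, and let $j=j(F)$ be its codimension.

Apply Lemma A.2 to each $C_y'$. This gives a measure $\omega$ on tuples $(y,F,u,v)$, where $F$ is a face of $C_y'$,

$$u\in F,\qquad v\in\mathrm{conv}\{a_{F'}:F'\supseteq F\text{ a face of }C_y'\}.$$

For every label $y_0$, every $r>0$ and every Borel $f\ge0$,

$$\int_{(1+r)C'_{y_0}}f(x)\,dx=\int\mathbf 1[y=y_0]\,r^jf(u+rv)\,d\omega.\tag{2}$$

The sets $(1+r)C_y'$ partition $\mathbb R^D$ up to a null set. Therefore

$$dQ_r=r^j\varphi(u+rv)\,d\omega$$

is a probability measure for every $r>0$. Under $Q_r$, the vector $G=u+rv$ is standard Gaussian, and label $y$ has probability $\gamma((1+r)C_y')$.

If $w\in F\subseteq F'$, the nearest-point property gives $a_{F'}^\top w\ge|a_{F'}|^2$. Hence

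$$|a_{F'}|\le|w|,\qquad|v|\le|w|,\qquad v^\top w\ge0\qquad\text{for all }w\in F.\tag{3}$$

In particular, $|v|\le|u|\le|u+rv|\le2|u|$ for $r\le1$. For $r$ near $r_0$, the density of $Q_r$ and its first two derivatives are thus bounded by a multiple of $\exp(-|u+r_0v|^2/16)$. This function is $\omega$-integrable by (2), so we may differentiate under the integral.

**Its Fisher information.** From now on, take $r=r_0$ and expectations under $Q_{r_0}$. The score is $\xi=j/r-v^\top G$, and $\partial_r\xi=-j/r^2-|v|^2$. Differentiating the total mass once and twice gives

$$\mathbb Ej=r\,\mathbb E[v^\top G],\qquad\mathbb E\xi^2=\frac{\mathbb Ej}{r^2}+\mathbb E|v|^2.\tag{4}$$

Differentiating the probability of label $y$ gives $\mathbb E[\xi\mid y]=s_y/(1+r)$. By Jensen's inequality,

$$\sum_yp_ys_y^2\le(1+r)^2\,\mathbb E\xi^2.\tag{5}$$

**Bounding the displacement.** Let $e_{F'}=a_{F'}/|a_{F'}|$, with $e_{F'}=0$ if $a_{F'}=0$. Let $W$ be the maximum of $|e_{F'}^\top G|$ over all faces, of all cells, whose codimension is at most the random index $j$.

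The nearest-point property and (3) give $a_F^\top G\ge a_F^\top u\ge|a_F|^2$. So $|a_F|\le W$. Applying (3) with $w=a_F$ shows that $|a_{F'}|\le W$ for every $F'\supseteq F$. Taking convex combinations,

$$|v|\le W,\qquad v^\top G\le W^2.\tag{6}$$

A face of codimension $l$ is determined by its cell and $l$ tight inequalities. There are therefore at most $K^{l+1}$ such faces. Summing over all faces of all cells, define

$$\Xi=\sum_{F'}K^{-2(j(F')+1)}\exp\big((e_{F'}^\top G)^2/4\big).$$

Since $G$ is standard Gaussian, $\mathbb E\Xi\le\sqrt2\sum_{l\ge0}K^{-l-1}\le\sqrt2$. Pointwise, $W^2\le8(j+1)\ln K+4\ln\Xi$. Jensen's inequality yields

$$\mathbb EW^2\le(8\,\mathbb Ej+10)\ln K.\tag{7}$$

**Closing the estimate.** Equations (4), (6) and (7) give $\mathbb Ej\le\frac12\mathbb Ej+\frac58$. As $j\le D$ is bounded, $\mathbb Ej\le\frac54$, and so $\mathbb EW^2\le20\ln K$. By (4) and (6),

$$\mathbb E\xi^2\le320\ln^2K+20\ln K\le349\ln^2K.$$

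The lemma follows from (5), since $1.1^2\cdot349<21^2$. ∎

Convexity now lets us pass from a change of scale to an arbitrary change of covariance.

*Proof of the upper bound in Theorem 3.3(a).* Fix a classifier. Let $A$ be diagonal, with entries at most $\delta$ in absolute value. Let $p(t)$ be the label law under $\mathcal N(0,e^{tA})$.

For fixed $t$, the sets $e^{-tA/2}C_y$ are again the cells of a $K$-class classifier. Let $\bar x_y$ and $V_y$ be their conditional means and covariances under $\gamma$, and put $s_y=D-\operatorname{tr}V_y-|\bar x_y|^2$. Lemma A.1(a,b) gives

$$\begin{aligned}2\,|(\ln p_y)'|&=\big|\operatorname{tr}A(V_y+\bar x_y\bar x_y^\top-\mathrm{Id})\big|\\&\le\delta\big(\operatorname{tr}(\mathrm{Id}-V_y)+|\bar x_y|^2\big)\\&=\delta\,(s_y+2|\bar x_y|^2)\le\delta\big(s_y+4\ln(1/p_y)\big).\end{aligned}$$

For $u\ge0$, the labels with $\ln(1/p_y)>\ln K+u$ have total mass at most $e^{-u}$. So the $L^2(p)$ norm of $\ln(1/p_y)$ is at most $\ln K+\sqrt2$. Together with Lemma 3.4, this gives

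$$\Big\|\frac d{dt}\sqrt{p(t)}\Big\|_2\le\frac\delta4\big(25\ln K+4\sqrt2\big)\le17\,\delta k.\tag{8}$$

Now let $A$ be $\Lambda$ with its first $k^2$ diagonal entries set to zero. We move from $P_0$ to $P_1$ in three steps and bound the Hellinger distance between the label laws at each step.

1. From $\mathcal N(0,\mathrm{Id})$ to $\mathcal N(0,e^A)$, integrating (8) gives at most $17k|\lambda_{k^2+1}|\le17\sqrt{S_{k^2}}$.
2. The laws $\mathcal N(0,e^A)$ and $\mathcal N(0,e^\Lambda)$ have Bhattacharyya coefficient $\prod_{i\le k^2}\cosh(\lambda_i/2)^{-1/2}\ge e^{-S_{k^2}/16}$. By data processing, this step costs at most $\sqrt{S_{k^2}/8}$.
3. The laws $\mathcal N(0,e^\Lambda)$ and $P_1$ have coefficient $e^{-\Delta^2/8}$, so this step costs at most $\Delta/2$.

The triangle inequality and (1) give $\frac12T_K^2\le L_K\le(18\sqrt{S_{k^2}}+\Delta/2)^2$. Also $L_K\le1$. ∎

### 3.4 A Matching Classifier

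For the lower bound, we use a random polytope whose shape is adapted to the spectrum.

**Lemma 3.5.** *Suppose that $\mu=0$. Let $J$ be a set of at most $k^2$ coordinates, and put $\sigma^2=\sum_{i\in J}\lambda_i^2$. Some $K$-class classifier that reads only the coordinates in $J$ has $\mathrm{TV}(p,q)\ge c_0\min\{1,\sigma\}$, where $c_0\in(0,1)$ is universal.*

*Proof.* Assume $\sigma>0$. Keep either the positive or the negative $\lambda_i$, whichever carry at least half of $\sigma^2$. By exchanging the groups and rescaling coordinates if necessary, we may assume that all $\lambda_i$ with $i\in J$ are positive. All sums below run over $J$.

Put $a=\sum\lambda_i$ and $w=\sigma/a$. Then $1/k\le w\le1$. Couple the groups by $X^0=G$ and $X^1=e^{\Lambda/2}G$, and set $R_z=\sum\lambda_i(X_i^z)^2$. We have

$$R_1-R_0\ge\sum\lambda_i^2G_i^2.$$

For nonnegative weights $\alpha_i$ with sum one, Markov's inequality gives

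$$\Pr\Big(\sum\alpha_iG_i^2\le\tfrac1{100}\Big)\le e^{1/2}\prod(1+100\alpha_i)^{-1/2}\le\sqrt{e/101}<\tfrac16.$$

Chebyshev's inequality gives $\Pr(|R_0-a|>3\sigma)\le\frac29$. Hence, with probability at least $\frac49$,

$$\max\{\tfrac1{100},1-3w\}\le R_0/a\le1+3w\qquad\text{and}\qquad R_1-R_0\ge\sigma^2/100.$$

On this event, $\ln R_0$ lies in a fixed interval of length at most $600w$, and

$$\ln R_1-\ln R_0\ge\ln(1+w\sigma/400)\ge\beta:=w\min\{1,\sigma\}/800.$$

Let $M$ be the maximum of $n=K-1$ independent standard normal variables, independent of $G$. Define $0<t_1<t_2$ by $1-\Phi(t_1)=1/(4n)$ and $1-\Phi(t_2)=1/(8n)$. Then

$$\Pr(t_1<M\le t_2)\ge\tfrac18\big(1-\tfrac1{4n}\big)^{n-1}\ge\tfrac3{32}.$$

The normal hazard rate at $t$ is at least $t$, so $t_2^2-t_1^2\le2\ln2$. Moreover $t_1^2\gtrsim k$, because $t_1>0.6$ and $t_1^2\sim2\ln n$. Thus $\ln(t_2^2/t_1^2)\lesssim1/k\le w$.

Put $A_z=\sqrt{R_z}\,M$. With probability at least $\frac49\cdot\frac3{32}$, we have $M>0$, and $[\ln A_0^2,\ln A_1^2)$ covers a length of at least $\beta$ inside a fixed interval of length $O(w)$. Averaging $\ln t^2$ over that interval gives a threshold $t>0$ with

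$$\Pr(A_1>t)-\Pr(A_0>t)=\Pr(A_0\le t<A_1)\gtrsim\beta/w\gtrsim\min\{1,\sigma\}.$$

The equality holds because $A_0>t>0$ implies $A_1>t$.

Finally, take $\ell_1=t$ and $\ell_y(x)=\sum g_{yi}\sqrt{\lambda_i}\,x_i$ for $y\ge2$, with independent standard normal $g_{yi}$. Averaged over these weights, $\Pr(\widehat Y\ne1\mid Z=z)=\Pr(A_z>t)$. Some choice of weights attains at least the average difference between the groups. ∎

*Proof of the lower bound in Theorem 3.3(a).* If $\mu\ne0$, the halfspace $\{x:\mu^\top e^{-\Lambda}x>0\}$ has probability $\frac12$ under $P_0$ and $\Phi(\Delta)$ under $P_1$. So in all cases

$$T_K\ge\Phi(\Delta)-\tfrac12\gtrsim\min\{1,\Delta\}.$$

Replacing $\mu$ by zero changes $P_1$ by $2\Phi(\Delta/2)-1\le2T_K$ in total variation. Lemma 3.5, applied to the first $\min\{D,k^2\}$ coordinates, therefore gives $3T_K\ge c_0\min\{1,\sqrt{S_{k^2}}\}$. Combine these two bounds with $L_K\ge T_K^2/2$.

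The last assertion of (a) follows from $S_{k^2}\le k^2S_1$. ∎

### 3.5 Near-Complete Recovery

Part (a) does not distinguish a constant amount of leakage from nearly a full bit. To do so, we compare both groups with the wider Gaussian

$$P_*=\mathcal N\big(0,\mathrm{diag}(\max\{1,e^{\lambda_i}\})\big).$$

Given a classifier, let $\pi$ be its label law under $P_*$.

*Proof of Theorem 3.3(c).* Lemma A.1(c) gives $\min\{p_y,q_y\}\ge\pi_y^\kappa$. By convexity,

$$1-\mathrm{TV}(p,q)\ge\sum_y\pi_y^\kappa\ge K^{1-\kappa}.$$

Together with (1), this proves the upper bound.

For optimality, take $\Sigma_0=\mathrm{Id}$ and $\Sigma_1=\kappa\,\mathrm{Id}$. The limit in $D$ exists by monotonicity. Fix $1<\kappa'<\kappa$ and $1<\rho<\kappa/\kappa'$. By the law of large numbers, Proposition 3.2 applies to $Bx=x/\sqrt{\rho D}$ with ratio $\kappa'$, and $\tau\to0$ as $D\to\infty$. For large $K$, Fano's inequality gives

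$$\lim_{D\to\infty}(1-L_K)\le h_2\big(K^{1-\kappa'+o(1)}\big)=K^{1-\kappa'+o(1)}.$$

Let $\kappa'\uparrow\kappa$. ∎

*Proof of Theorem 3.3(b).* Write $E=-\ln(1-L_K)$, and let $\Psi$ be the maximum in the statement. We measure KL divergence in nats.

We first prove an upper bound for each $m\ge1$. By (1) and Jensen's inequality, every classifier satisfies

$$-\ln(1-I)\le-2\ln b\le\mathrm{KL}(\pi\|p)+\mathrm{KL}(\pi\|q).$$

Revealing the first $m$ coordinates along with the label can only increase these divergences. By the chain rule, the revealed coordinates contribute a total of

$$\tfrac12\sum_{i\le m}\big(e^{|\lambda_i|}-1-|\lambda_i|\big)\le\kappa S_m/4.$$

Given those coordinates, each cell is a convex set in the remaining ones. Lemma A.1(c), with $\delta=|\lambda_{m+1}|$, bounds each conditional divergence by $e^\delta-1$ times the conditional entropy of the label under $P_*$. This is at most $\kappa\delta\ln K$. Since $\delta^2\le S_m/m$,

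$$E\le\kappa\Big(S_m+4\sqrt{S_m\,k^2/m}\Big).\tag{9}$$

**Case 1: $S_{k^2}\le1$.** Here $\Psi=S_{k^2}$, and (9) with $m=k^2$ gives $E\le5\kappa_0$. Hence

$$L_K\le E\le\frac{L_K}{1-L_K}\le e^{5\kappa_0}L_K,$$

and part (a) completes this case.

**Case 2: $S_{k^2}>1$.** Here $\Psi\ge1$. Let $m\le k^2$ be the least index with $S_m\ge k^2/m$, so that $k^2/m\le\Psi$. If $m>1$, minimality gives $S_{m-1}\le\Psi$, and so $S_m\le2S_{m-1}\le2\Psi$. If $m=1$, then $S_m\le(\ln\kappa_0)^2\Psi$. In either case, (9) gives $E\lesssim_{\kappa_0}\Psi$.

For the lower bound, put $\beta=4+(\ln\kappa_0)^2$. If $\Psi<\beta$, part (a) gives $E\ge L_K\gtrsim1\ge\Psi/\beta$.

Otherwise, let $n=\lfloor\Psi/\beta\rfloor\ge\Psi/(2\beta)$, and now let $m$ attain the maximum that defines $\Psi$. Then $S_m\ge\Psi$ and $m\le k^2/\Psi$. From the first $m$ coordinates, greedily form disjoint blocks $J_1,\dots,J_n$, each with $1\le\sum_{i\in J_l}\lambda_i^2\le\beta$. Put $k_l=\lceil\sqrt{|J_l|}\rceil$. By Cauchy–Schwarz,

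$$\sum_lk_l\le2\sqrt{nm}\le k.$$

Lemma 3.5 gives a classifier on $J_l$ with $2^{k_l}$ classes and Bhattacharyya coefficient at most $\sqrt{1-c_0^2}$. Assign to each tuple of block labels the sum of its scores. This defines a single classifier with at most $2^k\le K$ classes, which outputs all the block labels.

The blocks are independent given $Z$, so this classifier has $b\le(1-c_0^2)^{n/2}$. By (1), $E\ge nc_0^2/2\gtrsim_{\kappa_0}\Psi$. ∎

## 4 Accuracy-Based Guardedness

Ravfogel et al. (2023) also call a representation $\varepsilon$-guarded *in accuracy* if the best binary linear classifier beats chance by less than $\varepsilon$. For balanced $Z$, this says that $T_2<2\varepsilon$. The **independence gap** of a classifier is $\sum_y|p_y-q_y|$, and they bound it by $4\varepsilon$ when $K=2$. For Gaussian groups we can cover every $K$.

**Corollary 4.1.** *If Gaussian groups are $\varepsilon$-guarded in accuracy, every $K$-class classifier satisfies*

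$$\sum_y|p_y-q_y|\lesssim\varepsilon\log K,\qquad I_{\mathcal V}(\widehat Y\to Z)\lesssim\varepsilon^2\log^2K.$$

*Whenever $\varepsilon k\le1$, both bounds are attained up to universal constants by groups that are also exactly guarded.*

*Proof.* Theorem 3.3(a) and $S_{k^2}\le k^2S_1$ give $T_K\lesssim kT_2$ and $L_K\lesssim k^2T_2^2$.

For tightness, take equal means, $D\ge k^2$ and $\Sigma_1=e^{c\varepsilon}\Sigma_0$, with a small enough universal $c>0$. The same theorem gives $T_2<2\varepsilon$, $T_K\asymp\varepsilon k$ and $L_K\asymp\varepsilon^2k^2$. ∎

Some distributional assumption is necessary here. For every $\varepsilon>0$, Zaitsev (1998) constructed two planar laws whose one-dimensional projections are all within $\varepsilon$ in variation, but whose distribution functions are at uniform distance $\frac12$. A quadrant is a cell of a three-class classifier. For general distributions, therefore, $T_2$ can be arbitrarily small while $T_3\ge\frac12$.

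## 5 Related Work

Ravfogel et al. (2023) introduced the problem studied here. Belrose et al. (2023) characterized exact guardedness and gave an optimal affine eraser, noting that a classifier stacked on softmax outputs falls outside their guarantee. Recent work develops nonlinear erasers (Akbari et al., 2026; Simai et al., 2026) and studies leakage conditional on the true task label (He et al., 2026). We know of no earlier matching bounds on leakage as a function of the number of classes. The grouping of points in Theorem 3.1(b) follows memorization constructions for two-layer networks (Baum, 1988; Bubeck et al., 2020).

The closest mathematical work is that of De et al. (2023), which builds on Nazarov (2003). They show that approximating a ball of Gaussian measure $\frac12$ to small constant error takes $2^{\Theta(\sqrt D)}$ halfspaces. The scale $D\approx\log^2K$ therefore already appears there for a single polytope, and our random classifiers adapt this line of constructions. Their bound on convex influence reads $p_ys_y\lesssim\log K$ for an individual cell, in our notation. Summing it over cells loses a factor of $K$, and it does not control the second moment that Lemma 3.4 bounds.

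Devroye et al. (2018) and Arbas et al. (2023) estimate the unrestricted total variation distance between Gaussians, which corresponds to $K\to\infty$ in Theorem 3.3(a). Applying such unrestricted estimates to the $K-1$ score differences gives $L_K\lesssim KL_2$. We reduce the factor $K$ to the optimal $\log^2K$. Chernozhukov et al. (2015) compare the values of Gaussian maxima, whereas we compare the maximizing indices. Barnes et al. (2020) bound Fisher information under arbitrary quantizers, whereas our bound relies on the polyhedral shape of the cells.

## 6 Conclusion

Multiclass predictions can recover whatever information a guarded representation contains, without any Voronoi assumption. For Gaussian groups, the remaining differences in covariance determine how many classes this takes. In that setting, the top $\log^2K$ generalized eigenvalues and the mean difference give the worst-case leakage of a $K$-class layer up to a universal factor.

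## Limitations

The matching bounds in Theorem 3.3 concern Gaussian groups and a balanced binary attribute. Part (b) also requires a bounded variance ratio. We have not optimized constants, and the two bounds in Theorem 3.1(b) differ by a factor of about four. The results describe the worst classifier, which ordinary training need not find. They concern the predicted label, and releasing the scores may reveal more. We report no experiments.

## Ethical Considerations

The Gaussian upper bounds do not certify a deployed system unless their distributional assumption has been justified. As §4 explains, they can fail badly without it.

## References

- R. Akbari, M. Afshari, and V. N. Boddeti. 2026. Obliviator reveals the cost of nonlinear guardedness in concept erasure. arXiv:2603.07529.
- J. Arbas, H. Ashtiani, and C. Liaw. 2023. Polynomial time and private learning of unbounded Gaussian mixture models. arXiv:2303.04288.
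- L. P. Barnes, Y. Han, and A. Özgür. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21.
- E. B. Baum. 1988. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4.
- N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff, and S. Biderman. 2023. LEACE: Perfect linear concept erasure in closed form. arXiv:2306.03819.
- J. Bochnak, M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.
- S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. 2020. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- V. Chernozhukov, D. Chetverikov, and K. Kato. 2015. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162.
- A. De, S. Nadimpalli, and R. A. Servedio. 2023. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.
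- L. Devroye, A. Mehrabian, and T. Reddad. 2018. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
- H. He, F. Li, D. Ji, and J. He. 2026. Erasing the wrong thing: Conditional attribute leakage and concept erasure in shared foundation-model embeddings. arXiv:2611.25640.
- F. Nazarov. 2003. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer.
- A. Prékopa. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.
- S. Ravfogel, Y. Goldberg, and R. Cotterell. 2023. Log-linear guardedness and its implications. In *Proceedings of ACL*. arXiv:2210.10012.
- I. Simai, S. Ravfogel, and U. Shaham. 2026. Principled nonlinear concept erasure and steering. arXiv:2610.32516.
- Y. Xu, S. Zhao, J. Song, R. Stewart, and S. Ermon. 2020. A theory of usable information under computational constraints. In *ICLR*.
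- A. Yu. Zaitsev. 1998. Non-stability of the inversion of the Radon transform. *Journal of Mathematical Sciences*, 88:53–58.

## A Appendix

### A.1 Gaussian Measure of Convex Sets

Parts (a) and (b) of the following lemma are classical. We include their short proofs.

**Lemma A.1.** *Let $C$ be convex with $\gamma(C)>0$. Let $\bar x(C)$ and $V(C)$ be the mean and covariance of $G\sim\gamma$ conditioned on $G\in C$.*

(a) *We have $V(C)\preceq\mathrm{Id}$ and $|\bar x(C)|^2\le2\ln(1/\gamma(C))$.*

(b) *Let $A$ be diagonal and $p(t)=\Pr(e^{tA/2}G\in C)$. Then*

$$(\ln p)'(t)=\tfrac12\operatorname{tr}A(V+\bar x\bar x^\top-\mathrm{Id}),$$

*where $V$ and $\bar x$ are evaluated at $e^{-tA/2}C$.*

(c) *If $\Sigma,\Sigma'$ are positive diagonal matrices with $e^{-\delta}\Sigma\preceq\Sigma'\preceq\Sigma$, then*

$$\mathcal N(0,\Sigma')(C)\ge\big(\mathcal N(0,\Sigma)(C)\big)^{e^\delta}.$$

*Proof.* (a) Marginals of log-concave functions are log-concave (Prékopa, 1973). So $a\mapsto\ln\int_C\varphi(x-a)\,dx$ is concave. Its Hessian at zero is $V-\mathrm{Id}$. For the second claim, Jensen's inequality gives

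$$\gamma(C)e^{|\bar x|^2}\le\mathbb E\big[e^{\bar x^\top G}\mathbf 1_C(G)\big]\le e^{|\bar x|^2/2}.$$

(b) At $x=e^{tA/2}g$, the derivative in $t$ of the log-density of $\mathcal N(0,e^{tA})$ is $\frac12(g^\top Ag-\operatorname{tr}A)$. Take its conditional expectation on $C$.

(c) Rescale so that $\Sigma=\mathrm{Id}$ and $\Sigma'=e^A$, with $-\delta\,\mathrm{Id}\preceq A\preceq0$. By (a), $\operatorname{tr}A(V-\mathrm{Id})\ge0$. Hence

$$(\ln p)'\ge-\delta|\bar x|^2/2\ge-\delta\ln(1/p).$$

Grönwall's inequality gives $\ln(1/p(1))\le e^\delta\ln(1/p(0))$. ∎

### A.2 Dilation of a Polyhedron

The next formula iterates the classical decomposition of a polyhedron into cones over its facets. As in Steiner's formula, faces of codimension $j$ contribute a factor $r^j$.

**Lemma A.2.** *Let $C\subseteq\mathbb R^D$ be a nonempty closed polyhedron of dimension $n$, possibly unbounded. For each nonempty face $F$, including $C$, let $a_F$ be its point nearest the origin and let $j(F)=n-\dim F$. There is a measure $\omega_C$, finite on bounded sets, on triples $(F,u,v)$ with*

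$$u\in F,\qquad v\in\mathrm{conv}\{a_{F'}:F'\supseteq F\text{ a face of }C\},$$

*such that for every $r>0$ and every Borel $f\ge0$,*

$$\int_{(1+r)C}f(x)\,dx=\int r^{j(F)}f(u+rv)\,d\omega_C.$$

*Here $dx$ is $n$-dimensional volume, and $\omega_C$ does not depend on $r$.*

*Proof.* We use induction on $n$. Write $a=a_C$. If $n=0$, take a unit mass at $(C,a,a)$.

Let $n\ge1$. Within its linear span, $C-a$ is defined by inequalities $\nu_R^\top x\le h_R$, one for each facet $R$, with $|\nu_R|=1$ and $h_R\ge0$. A point $x\in(1+r)(C-a)$ that lies outside $C-a$ satisfies

$$\max_{R:\,h_R>0}\frac{\nu_R^\top x}{h_R}=1+\theta r\qquad\text{for some }\theta\in(0,1].$$

It lies in $(1+\theta r)(R-a)$ for a maximizing facet $R$, which is unique outside a null set. Conversely, every such slice with $h_R>0$ lies in $(1+r)(C-a)$ and outside $C-a$.

For fixed $R$, the slices lie in parallel hyperplanes at distance $(1+\theta r)h_R$ from the origin. Translating by $(1+r)a$ and applying Fubini's theorem gives

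$$\int_{(1+r)C}f=\int_Cf(u+ra)\,du+\sum_Rrh_R\int_0^1\int_{(1+\theta r)R}f\big(x+(1-\theta)ra\big)\,dx\,d\theta.$$

Apply the induction hypothesis to $R$ with parameter $\theta r$. A face of codimension $j$ in $C$ has codimension $j-1$ in $R$. So the term for $R$ equals

$$\int_0^1\!\!\int r^{j}\,f\Big(u+r\big(\theta v+(1-\theta)a\big)\Big)\,h_R\,\theta^{j-1}\,d\omega_R\,d\theta.$$

Define $\omega_C$ as the sum of the following measures:

- the image of volume on $C$ under $u\mapsto(C,u,a)$;
- for each facet $R$, the image of $h_R\theta^{j-1}\,d\omega_R\,d\theta$ under $(F,u,v,\theta)\mapsto(F,u,\theta v+(1-\theta)a)$.

This measure does not depend on $r$, is finite on bounded sets, and is carried by triples of the required form. The two displayed integral formulas give the claimed identity. ∎
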